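\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\pibar}{\bar{\pi}}
\newcommand{\pistar}{\pi^{\star}}
\newcommand{\qstar}{q^{\star}}
\newcommand{\Qht}{\widehat{Q}}
\newcommand{\Plow}{\underline{P}}
\newcommand{\qlow}{\underline{q}}
\newcommand{\biasone}{\textup{\textsc{Bias-1}}}
\newcommand{\biastwo}{\textup{\textsc{Bias-2}}}
\newcommand{\regterm}{\textup{\textsc{Reg-Term}}}

\title{A Doubling Trick for Adversarial MDPs:\\ Policy Optimization with Frozen Dilated Bonuses}
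\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With stationary losses, a doubling trick lets a reinforcement learner recompute its exploration bonuses only $\order(\log T)$ times in $T$ episodes. With adversarial losses, the dilated bonuses of \citet{luo} depend on the visitation probabilities of the current policy. An adversary can push these back and forth, and they are recomputed in every episode. We show that a doubling trick exists nonetheless. For tabular MDPs with state space $X$, action space $A$, horizon $H$ and unknown transitions, we give a policy optimization algorithm that always uses $\order(H^2|X||A|\log(|X||A|T))$ epochs. Within an epoch, every action probability stays within a factor $1+\frac1{2H}$ of a fixed \emph{anchor policy}, and all bonuses are fixed in advance. The logarithmic dependence on $T$ is necessary. The anchors also improve the regret: it is $\otil(\sqrt{H^3|X||A|T}+H^3|X|^2|A|)$ in expectation, even when only the total loss of each episode is observed. For this feedback the leading term is minimax optimal up to a logarithmic factor, and is smaller by a factor $H^{5/4}$ than the previous bound with optimal dependence on $|X|$. A model-free variant has the same leading term.
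\end{abstract}

\section{Introduction}\label{sec:intro}

Policy optimization learns in a Markov Decision Process (MDP) by running one online learner at each state. Its updates are local and cheap, but a local learner has no reason to lead the agent to states that it currently avoids. For adversarial losses and bandit feedback, \citet{luo} supplied that reason with \emph{dilated bonuses}. Each state receives a bonus roughly inversely proportional to the probability that the current policy visits it, and the bonuses are propagated backward through a slightly inflated Bellman equation. These probabilities and bonuses are the global part of the algorithm, and both are recomputed in each of the $T$ episodes.

With stationary losses this would be unnecessary. Bonuses then depend on visit counts, counts only grow, and it is enough to replan when one of them doubles \citep{jaksch}. Visitation probabilities have no such monotonicity. By reversing the losses of two actions every $\Theta(\sqrt T)$ rounds, an adversary makes the probabilities of exponential weights halve and double $\Theta(\sqrt T)$ times. Nor can the policy simply be frozen, since a learner that changes its decision $K$ times can be forced to have regret $\Omega(T/K)$ \citep{altschuler,sherman}. This leaves a question that we have not found in the literature.
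\begin{quote}
\emph{Is there a doubling trick for adversarial MDPs? That is, can a learner with $\otil(\sqrt T)$ regret keep all its visitation probabilities fixed up to a constant factor, and so avoid recomputing its bonuses, except at $\order(\log T)$ moments?}
\end{quote}
The answer is yes, and the construction also leads to better regret bounds. Below, $X$ is the set of states of all layers, $A$ is the action set, and $H$ is the horizon.

\begin{itemize}[leftmargin=1em]
\item First, we design a learner on the simplex that has a regret bound of log-barrier type and stays within a factor $1+\alpha$ of an \emph{anchor} distribution. On every admissible loss sequence, the anchor changes only $\order(|A|\log (T)/\alpha^2)$ times. (Section~\ref{sec:anchor})

\item Second, we place this learner at every state of a tabular MDP with unknown transitions. The resulting algorithm computes its dilated bonuses at $\order(H^2|X||A|\log(|X||A|T))$ moments and has expected regret $\otil(\sqrt{H^3|X||A|T}+H^3|X|^2|A|)$. It needs only \emph{aggregate} feedback, that is, the total loss of each episode. For this feedback the leading term matches the lower bound of \citet{lancewicki}. (Section~\ref{sec:tabular})

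\item Third, the same anchors give a model-free algorithm with $\order(|X||A|)$ memory and the same leading term. (Section~\ref{sec:free})

\item Finally, every learner with $\otil(\sqrt T)$ regret needs $\Omega(\log T)$ anchors, even with one state, two actions and full information. With stationary losses, $\order(\log\log T)$ policy switches suffice \citep{qiao}. (Section~\ref{sec:lower})
\end{itemize}

Dilation plays a new role here. \citet{luo} introduced it to pay for the variance that the bonuses themselves create. We also use it to keep a bonus computed for the anchor valid for every policy played during the epoch.

\paragraph{Related work.}
We quote leading terms, with states counted over all layers. Suppose first that the loss of each visited pair is observed. \citet{jin20} obtained regret $\otil(H|X|\sqrt{|A|T})$ using occupancy measures, and \citet{luo} obtained $\otil(H^2|X|\sqrt{|A|T})$ by policy optimization. \citet{kulkarni} reached $\otil(H^{5/2}\sqrt{|X||A|T})$. \citet{levy} reached $\otil(H^{7/4}\sqrt{|X||A|T})$ with a model-free method that refreshes its visitation estimates $\Theta(\sqrt T)$ times. The lower bound for this feedback is $\Omega(H\sqrt{|X||A|T})$ \citep{jin18}, and minimax or near-minimax guarantees are given by \citet{li} and \citet{zhang}. Our bound is a factor $\sqrt H$ above that lower bound, and we claim no improvement on the regret of those two works.

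Aggregate feedback in adversarial MDPs was introduced by \citet{cohen}. \citet{lancewicki} showed that the minimax rate is $\sqrt{H^3|X||A|T}$, up to logarithms, when the transition is known. For unknown transitions, the best bounds we know are their $\otil(H^2|X|\sqrt{|A|T})$ and the $\otil(H^{11/4}\sqrt{|X||A|T})$ of \citet{levy}. Both hold with high probability and the latter has no additive term, whereas ours holds in expectation and has one.

Several ingredients come from earlier work. Between two anchor changes, our local learner is a rescaled form of regret matching \citep{hart}, and its product potential resembles those of rescaling methods for linear programming \citep{chubanov}. Increasing learning-rate schedules \citep{agarwal,lee} also act only $\order(\log T)$ times per action, but they track record lows of a probability and do not limit its oscillation. Our estimator builds on \citet{kulkarni}, who combine rejection sampling of trajectories with the waiting-time weights of \citet{neubartok}. The observation that losses incurred before a state cancel from its local regret is due to \citet{lancewicki}.

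\section{Problem Setting}\label{sec:setting}

The MDP has finite disjoint layers $X_0=\{x_0\},X_1,\dots,X_{H-1}$, a terminal state $x_H$, and a finite action set $A$. We write $X=X_0\cup\dots\cup X_{H-1}$, so $|X|\ge H$. The unknown transition $P(\cdot|x,a)$ leads from each layer to the next. Before the interaction, an adversary fixes loss functions $\ell_1,\dots,\ell_T:X\times A\to[0,1]$.

In episode $t$, the learner picks a policy $\pi_t:X\to\Delta(A)$ and runs it from $x_0$. It observes the trajectory $(x_{t,h},a_{t,h})_{h<H}$ and the total loss $L_t=\sum_{h<H}\ell_t(x_{t,h},a_{t,h})$. This is less information than in \citet{luo}, where each term of the sum is revealed, so our upper bounds also apply to their setting. The value functions of a policy $\pi$ are given by $V_t^\pi(x_H)=0$ and
\[
Q_t^\pi(x,a)=\ell_t(x,a)+\sum_{x'}P(x'|x,a)V_t^\pi(x'),\qquad V_t^\pi(x)=\inn{\pi(\cdot|x),Q_t^\pi(x,\cdot)}.
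\]
Let $\pistar$ be a deterministic policy minimizing $\sum_tV_t^\pi(x_0)$. The regret is $\Reg=\sum_{t=1}^T\big(V_t^{\pi_t}(x_0)-V_t^{\pistar}(x_0)\big)$.

\paragraph{Occupancy measures.}
We write $q^\pi(x)$ for the probability that $\pi$ visits $x$, and set $q^\pi(x,a)=q^\pi(x)\pi(a|x)$ and $\qstar=q^{\pistar}$. Note that $\sum_{x\in X}q^\pi(x)=H$.

\paragraph{Other notations.}
$\E_t$ is the expectation given the history before episode $t$. We set $\iota=2\ln(4|X||A|T)$ and read $\min\{1,c/0\}$ as $1$. In formal statements, $\order(\cdot)$ hides only absolute constants. The notation $\otil(\cdot)$ also hides powers of $\iota$.

\section{Anchored Learners}\label{sec:anchor}

We start with a single state. In round $t$ the learner plays $p_t\in\Delta(A)$ and then receives a loss vector $g_t\in\mathbb R^A$. A doubling trick needs a quantity that only grows, and the task is to create one.

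Give the learner a positive \emph{cushion} $W(a)$ against each action $a$, and add $g_t(a)-\inn{p_t,g_t}$ to it in every round. While the cushions stay positive, the regret is at most their initial value plus whatever we later add to them. Playing $p_t\propto1/W$ keeps $\sum_a\ln W(a)$ constant to first order. This is essentially the log-barrier algorithm \citep{foster}, and the adversary can move it back and forth at no cost.

Now let $w$ be a recent snapshot of the cushions and write $W=w(1+z)$ coordinatewise, so that $1/W\approx(1-z)/w$. We let the learner \emph{overreact} by playing $p_t\propto(1-4z)/w$. The conserved quantity is then $\sum_a(z(a)-2z(a)^2)$. Since $\ln(1+z)\ge z-z^2$, any displacement $z$ raises $\sum_a\ln W(a)$ by at least $\|z\|_2^2$. When $z$ becomes noticeable we take a new snapshot, which locks in this gain. The cushions grow only polynomially in $T$, so this happens only logarithmically often.

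Algorithm~\ref{alg:local} adds two details. A small correction in $\lambda_t$ offsets the second-order terms, and a top-up $u$ keeps the cushions away from zero.

\begin{algorithm}[ht]
\caption{Anchored Learner}\label{alg:local}
\textbf{Parameters:} $\eta>0$ and $\alpha\in(0,\frac12]$. \quad \textbf{Initialization:} $w(a)=|A|/\eta$ and $z(a)=0$ for all $a$.

\textbf{For} $t=1,\dots,T$:
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em,itemsep=1pt,topsep=2pt]
\item Play $p_t(a)\propto(1-4z(a))/w(a)$. The anchor is the distribution $\bar p_t(a)\propto1/w(a)$.
\item Receive $g_t$. Let $s_t=\sum_ap_t(a)|g_t(a)|$ and $\lambda_t=\inn{p_t,g_t}-22\eta s_t^2$. For all $a$, set
\[z(a)\leftarrow z(a)+(g_t(a)-\lambda_t)/w(a).\]
\item If $\|z\|_\infty\ge\alpha/10$, \emph{reset}: set $w(a)\leftarrow w(a)(1+z(a))+u$ for all $a$, and then $z\leftarrow0$. Here $u\ge0$ is the smallest number for which the new $w$ satisfies $\sum_a1/w(a)\le\eta$.
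\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:local}
Suppose that $\eta s_t\le\frac1{100}$ and $\eta\|g_t\|_\infty\le T$ in every round. Then Algorithm~\ref{alg:local} satisfies the following.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $(1+\alpha)^{-1}\le p_t(a)/\bar p_t(a)\le1+\alpha$ for all $t,a$. This uses the hypothesis only for rounds before $t$.
\item There are at most $200|A|\ln(4T)/\alpha^2$ resets.
\item For every $a$, $\ \sum_t\big(\inn{p_t,g_t}-g_t(a)\big)\le2|A|\ln(4T)/\eta+22\eta\sum_ts_t^2$.
\item If no reset occurs in rounds $\tau,\dots,t-1$, then $1-p_t(a)/p_\tau(a)\le\min\{2\alpha,\,40\eta\sum_{i=\tau}^{t-1}s_i\}$ for all $a$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:anchor}. The lemma is deterministic, so the losses may depend on the learner in any way. This matters below, where each reset changes the bonuses and the bonuses in turn move the learners.

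\section{The Tabular Case}\label{sec:tabular}

Algorithm~\ref{alg:main} runs one anchored learner per state. Their anchors form the anchor policy $\pibar_t$, which is constant within each epoch.

\begin{algorithm}[ht]
\caption{Anchored Policy Optimization}\label{alg:main}
\textbf{Parameters:} $\alpha=\frac1{2H}$, $\ \eta=\min\Big\{\frac1{3000H^3},\sqrt{\frac{|A|\iota}{H|X|T}}\Big\}$, $\ \gamma=40\eta H^2$.

\textbf{Input:} a rule that fixes a bonus $B_t:X\times A\to[0,20H^2]$ before episode $t$ (Eq.~\eqref{eq:frozen} or Eq.~\eqref{eq:sampled}).

\textbf{Initialization:} start a copy of Algorithm~\ref{alg:local} at every $x\in X$. Episode $1$ opens an epoch.

\textbf{For} $t=1,\dots,T$:
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em,itemsep=1pt,topsep=2pt]
\item \textbf{Play.} Let $\pi_t(\cdot|x)$ and $\pibar_t(\cdot|x)$ be the play and the anchor of the copy at $x$. If $t$ opens an epoch, set the table $\Qht$ to zero. Execute $\pi_t$.
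\item \textbf{Refresh the estimates.} Draw $\xi_t$ uniformly from $[0,1]$. Call step $h\in\{0,\dots,H\}$ \emph{accepted} if
\begin{equation}\label{eq:accept}
\xi_t\le\frac12\prod_{i<h}\frac{\pibar_t(a_{t,i}|x_{t,i})}{\pi_t(a_{t,i}|x_{t,i})}.
\end{equation}
For each accepted $h<H$ and all $a$, overwrite
\[
\Qht(x_{t,h},a)\leftarrow\frac{L_t\,\ind\{a=a_{t,h}\}}{\pi_t(a|x_{t,h})+1/T}.
\]
All other rows keep their values. Call the resulting table $\Qht_t$.
\item \textbf{Update.} For every $x$, give the loss vector $\Qht_t(x,\cdot)-B_t(x,\cdot)$ to the copy at $x$.
\item \textbf{Close the epoch} if some copy has just reset, or if the total visit count of some pair $(x,a)$ has just reached one of $1,2,4,8,\dots$
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:epochs}
Algorithm~\ref{alg:main} always uses at most $K=402H^2|X||A|\iota$ epochs. For all $t,x,a$,
\[
\Big(1+\frac1{2H}\Big)^{-1}\le\frac{\pi_t(a|x)}{\pibar_t(a|x)}\le1+\frac1{2H}
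\qquad\text{and}\qquad
\tfrac12q^{\pibar_t}(x,a)\le q^{\pi_t}(x,a)\le2q^{\pibar_t}(x,a).
\]
\end{lemma}

\paragraph{Algorithm design.}
By Lemma~\ref{lem:epochs}, the right-hand side of Eq.~\eqref{eq:accept} is at most $\sqrt e/2<1$. An accepted visit to $x$ therefore occurs with conditional probability exactly
\[
\rho_t(x)=\tfrac12q^{\pibar_t}(x).
\]
This number is unknown, but it is constant throughout the epoch. Instead of dividing an observation by an estimate of $\rho_t(x)$, the algorithm holds the observation and reuses it until the next one arrives, which takes $1/\rho_t(x)$ episodes on average. The term $1/T$ in the denominator is implicit exploration \citep{neu15}, used only to keep the estimates bounded.

Two errors remain. A state learns nothing about the losses of an epoch until its first accepted visit, and its own policy drifts while an observation is held. Let $d_t(x)=t-\tau$, where $\tau$ is the last episode before $t$ in the current epoch with an accepted visit to $x$, and let $d_t(x)=\infty$ if there is none. We account for the two errors with the charge
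\begin{equation}\label{eq:charge}
c_t(x)=\begin{cases}3\min\{1,\gamma d_t(x)\}&\text{if }d_t(x)<\infty,\\ H&\text{if }d_t(x)=\infty.\end{cases}
\end{equation}
The drift of the \emph{other} layers causes no bias at all. This is where the anchors save factors of $H$.

\paragraph{Frozen dilated bonuses.}
At the start of an epoch, let $\pibar$ be the anchor policy, $N(x,a)$ the visit counts, and $\widehat P$ the empirical transition (zero where $N(x,a)=0$). Define
\[
\kappa(x,a)=\frac{3H\iota}{\max\{1,N(x,a)\}},\qquad
\Plow(x'|x,a)=\frac{\max\{0,\widehat P(x'|x,a)-\kappa(x,a)\}}{1+\frac1{4H}}.
\]
Compute $\qlow(x_0)=1$ and $\qlow(x')=\sum_{x,a}\qlow(x)\pibar(a|x)\Plow(x'|x,a)$ layer by layer. Define caps by $m_H=0$ and $m_h=6H+(1+\frac2H)m_{h+1}$, so that $m_h\le3H^2(e^2-1)\le20H^2$.

Suppose that $t$ is the $j_t$-th episode of the epoch, and let $n_t$ be $j_t$ rounded down to a power of two. For $x\in X_h$, set
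\begin{align}
b_t(x)&=3\min\Big\{1,\frac{2\gamma}{\qlow(x)}\Big\}+3H\,\ind\{n_t\,\qlow(x)\le2\},\notag\\
B_t(x,a)&=\min\Big\{m_h,\ b_t(x)+3|X|\kappa(x,a)m_h+e^{4/H}\sum_{x',a'}\Plow(x'|x,a)\pibar(a'|x')B_t(x',a')\Big\},\label{eq:frozen}
\end{align}
with $B_t(x_H,\cdot)=0$. Eq.~\eqref{eq:frozen} is a dilated Bellman equation for the anchor policy. It involves neither $\pi_t$ nor any data from the current epoch. The tables for all $\order(\log T)$ values of $n_t$ are therefore computed once, when the epoch opens. An episode inside an epoch takes $\order(|X||A|)$ time and does not consult the transition model.

\paragraph{Regret analysis.}
Our main result is the following.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} with the bonuses of Eq.~\eqref{eq:frozen} computes bonuses at no more than $402H^2|X||A|\iota$ moments, and ensures
\[
\E[\Reg]=\order\Big(\sqrt{H^3|X||A|T\iota}+H^3|X|^2|A|\iota^2\Big).
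\]
\end{theorem}

The full proof is in Appendix~\ref{app:tabular}. It rests on a version of Lemma~3.1 of \citet{luo} in which the dilated Bellman inequality need only hold in expectation and after summing over episodes. Let $\beta_t(x)=\inn{\pi_t(\cdot|x),B_t(x,\cdot)}$ and $\beta_t(x_H)=0$, and define the residual
\[
r_t(x,a)=c_t(x)+\Big(1+\frac2H\Big)\sum_{x'}P(x'|x,a)\beta_t(x')-B_t(x,a).
\]

\begin{lemma}\label{lem:key}
For any bonus rule such that $\E\sum_tr_t(x,a)\le C_0$ for all $(x,a)$, Algorithm~\ref{alg:main} ensures
\[
\E[\Reg]\le H\Big(\frac{|A|\iota}\eta+396\eta H^2T+H|A|+C_0\Big)+3\,\E\sum_t\beta_t(x_0).
\]
\end{lemma}

To outline the proof, fix a state and drop it from the notation. Let $\tau(t)$ be the episode in which the row held in $\Qht_t$ was observed, with $\tau(t)=t$ if nothing has been observed yet in the epoch. Set $Y_t=\inn{\pi_{\tau(t)}-\pistar,\Qht_t}$. Then $\sum_t\inn{\pi_t-\pistar,Q_t^{\pi_t}-B_t}$ is the sum of three terms.
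\begin{itemize}[leftmargin=1em,itemsep=1pt]
\item $\biasone=\sum_t\big(\inn{\pi_t-\pistar,Q_t^{\pi_t}}-Y_t\big)$ is the error of replacing importance weights by waiting times. It telescopes in expectation within each epoch (Lemma~\ref{lem:bias1}).
\item $\biastwo=\sum_t\inn{\pi_{\tau(t)}-\pi_t,\Qht_t}$ is the effect of the state's own drift (Lemma~\ref{lem:bias2}).
\item $\regterm=\sum_t\inn{\pi_t-\pistar,\Qht_t-B_t}$ is the regret of the anchored learner (Lemma~\ref{lem:reg}).
\end{itemize}
Restarting the estimates costs $\order(H|X|)$ regret per epoch. Because there are only $K$ epochs, this cost is a lower-order term.

\section{The Model-Free Case}\label{sec:free}

Theorem~\ref{thm:main} uses a transition model only to fix the bonuses in advance. If memory is the concern, the bonuses can instead be held and overwritten in the same way as the loss estimates.

\paragraph{Algorithm design.}
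When an epoch opens, set $B(x,a)=m_h$ for all $h$ and all $(x,a)\in X_h\times A$. Let $B_t$ be the table at the start of episode $t$. After that episode, for every $h<H$ such that step $h+1$ is accepted, overwrite
\begin{equation}\label{eq:sampled}
B(x_{t,h},a_{t,h})\leftarrow c_t(x_{t,h})+\Big(1+\frac2H\Big)\beta_t(x_{t,h+1}),
\end{equation}
where $x_{t,H}=x_H$. The charge $c_t$ now acts as a recency bonus, in the spirit of \citet{sutton}. There are no confidence sets and no occupancy estimates.

\paragraph{Regret guarantee.}
Each entry is overwritten at a constant rate within an epoch and starts at its largest possible value. This gives the condition of Lemma~\ref{lem:key} with $C_0=0$; see Appendix~\ref{app:free}.

\begin{theorem}\label{thm:free}
Algorithm~\ref{alg:main} with the bonuses of Eq.~\eqref{eq:sampled} stores $\order(|X||A|)$ numbers and ensures
\[
\E[\Reg]=\order\Big(\sqrt{H^3|X||A|T\iota}+H^4|X|^2|A|^2\iota\Big).
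\]
\end{theorem}

The leading term improves on the model-free bounds of \citet{levy} by $H^{1/4}$ for per-step feedback and by $H^{5/4}$ for aggregate feedback. In exchange we pay an additive term and $\order(|X||A|)$ time per episode, where their per-step algorithm needs only $\order(H|A|)$.

\section{A Lower Bound on the Number of Anchors}\label{sec:lower}

The dependence of Lemma~\ref{lem:epochs} on $T$ is optimal, even under a much weaker notion of anchor. For $C\ge1$, call an interval of episodes \emph{$C$-anchored} if some policy $\pibar$ satisfies $\pi_t\ge\pibar/C$ entrywise throughout the interval. Let $K_C$ be the least number of $C$-anchored intervals that partition $\{1,\dots,T\}$. The intervals and their anchors may be chosen in hindsight.

\begin{theorem}\label{thm:lower}
Let $H=1$ and $|A|=2$, and let $R$ be a positive integer. Suppose that a learner, possibly randomized and with full information, has $\E[\Reg]\le R$ on every loss sequence. Then on some loss sequence,
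\[
\E[K_C]\ge\frac12\left\lfloor\frac{\ln(T/(2R))}{\ln(\lceil8C\rceil+1)}\right\rfloor.
\]
\end{theorem}

The adversary alternates the better action over blocks of geometrically growing length; see Appendix~\ref{app:lower}. For constant $C$ and $R=\otil(\sqrt T)$, the bound is $\Omega(\log T)$.

\section{Conclusions and Future Directions}

An adversary can force a learner to change its policy often. It can force the visitation probabilities to change by a constant factor only $\Theta(\log T)$ times, for an MDP of fixed size. This is enough to freeze the dilated bonuses and to reach the minimax rate under aggregate feedback.

We have not determined how the number of anchors must depend on $H$, $|X|$ and $|A|$. It also remains to prove our regret bounds with high probability and to remove their additive terms. Finally, our count of epochs adds up the resets of individual states, so extending the method to the linear settings of \citet{luo} would require a different argument.

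\appendix
\section{Auxiliary Lemmas}

We use two standard facts.

\begin{lemma}[Performance difference, \citealp{kakade}]\label{lem:pdl}
$\Reg=\sum_{x\in X}\qstar(x)\sum_t\inn{\pi_t(\cdot|x)-\pistar(\cdot|x),Q_t^{\pi_t}(x,\cdot)}$.
\end{lemma}

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $\hat p$ be the mean of $n$ independent Bernoulli$(p)$ variables. With probability at least $1-2e^{-\iota}$, $\ |\hat p-p|\le\sqrt{2p\iota/n}+2\iota/(3n)$.
\end{lemma}

\section{Proofs Omitted in Section~\ref{sec:anchor}}\label{app:anchor}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\varepsilon=\alpha/10\le1/20$. At the start of each round we maintain $w>0$, $\sum_a1/w(a)\le\eta$ and $\|z\|_\infty<\varepsilon$. The last two conditions hold by construction, and positivity is checked below. In particular $1-4z(a)\in[0.8,1.2]$, and the normalizer $M=\sum_a(1-4z(a))/w(a)$ is at most $1.2\eta$.

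\emph{Part (i).} The ratio $p_t(a)/\bar p_t(a)$ equals $1-4z(a)$ divided by the $\bar p_t$-average of $1-4z$. Both it and its inverse are at most $\frac{1+4\varepsilon}{1-4\varepsilon}\le1+10\varepsilon=1+\alpha$.

\emph{One round.} Let $\Delta(a)=(g_t(a)-\lambda_t)/w(a)$. We have $|\lambda_t|\le s_t+22\eta s_t^2\le1.22s_t$ and $1/w(a)\le1.25Mp_t(a)$. Hence
\begin{equation}\label{eq:step}
\|\Delta\|_1\le1.25M(s_t+|\lambda_t|)\le3Ms_t\le4\eta s_t\le0.04.
\end{equation}
So $\|z+\Delta\|_\infty\le0.09$, and $w$ stays positive at a reset. For $\Psi(z)=\sum_a(z(a)-2z(a)^2)$,
\begin{align*}
\Psi(z+\Delta)-\Psi(z)&=\sum_a(1-4z(a))\Delta(a)-2\|\Delta\|_2^2
=M(\inn{p_t,g_t}-\lambda_t)-2\|\Delta\|_2^2\\
&\ge Ms_t^2(22\eta-18M)\ge0.
\end{align*}
Since $\Psi(0)=0$, we have $\Psi(z)\ge0$ at all times.

\emph{Part (ii).} Let $\Phi=\sum_a\ln w(a)$. Recall that $\ln(1+y)\ge y-y^2$ for $|y|\le\frac12$. At a reset, multiplying $w$ by $1+z$ therefore raises $\Phi$ by at least $\Psi(z)+\|z\|_2^2\ge\varepsilon^2$. If $u>0$, the new $w$ satisfies $\sum_a1/w(a)=\eta$. Since $\ln(y+u)-\ln y\ge u/(y+u)$, adding $u$ raises $\Phi$ by at least a further $\eta u$.

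Let $W=w(1+z)$, and let $U$ be the sum of the top-ups so far. After any round $t$,
\begin{equation}\label{eq:cushion}
0<W(a)=\frac{|A|}\eta+\sum_{i\le t}(g_i(a)-\lambda_i)+U.
\end{equation}
Each top-up is at most $|A|/\eta$, and $|g_i(a)-\lambda_i|\le3T/\eta$. Thus $W(a)\le5T^2|A|/\eta$. Right after a reset $w=W$, so $\Phi$ grows by at most $|A|\ln(5T^2)$ overall. If there are $k$ resets in total, then
\begin{equation}\label{eq:budget}
k\varepsilon^2+\eta U\le|A|\ln(5T^2).
\end{equation}
Part (ii) follows because $1+\ln(5T^2)\le2\ln(4T)$.

\emph{Part (iii).} By Eq.~\eqref{eq:cushion} and Eq.~\eqref{eq:budget}, $\sum_t(\lambda_t-g_t(a))\le|A|/\eta+U\le2|A|\ln(4T)/\eta$. Now substitute the definition of $\lambda_t$.

\emph{Part (iv).} Let $z_\tau,z_t$ be the vectors used to form $p_\tau,p_t$, and let $\delta=\|z_t-z_\tau\|_\infty$. By Eq.~\eqref{eq:step}, $\delta\le\min\{2\varepsilon,4\eta\sum_{i=\tau}^{t-1}s_i\}$. Every ratio $(1-4z_t(a))/(1-4z_\tau(a))$ lies in $[1-5\delta,1+5\delta]$, and hence so does the ratio of the normalizers. Therefore $p_t(a)/p_\tau(a)\ge\frac{1-5\delta}{1+5\delta}\ge1-10\delta$.
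\end{proof}

\section{Details Omitted in Section~\ref{sec:tabular}}\label{app:tabular}

The history consists of trajectories and acceptance decisions. It takes finitely many values, so all expectations below are finite. The epoch of episode $t$ and the quantities $\pi_t,\pibar_t,\rho_t,j_t,d_t,c_t,B_t$ are determined before episode $t$. When a state $x\in X_h$ is fixed, we drop it from the notation and let $I_t$ indicate an accepted visit to it in episode $t$.

\subsection{Epochs}

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
We verify the hypothesis of Lemma~\ref{lem:local} at every state by induction on $t$. If it holds before $t$, then part (i) applies to $\pi_{\tau(t)}$ and $\pi_t$, which have the same anchor. The row $\Qht_t$ has at most one nonzero entry, say at $a$, and this entry is at most $\min\{HT,H/\pi_{\tau(t)}(a)\}$. Hence
\begin{equation}\label{eq:s}
s_t\le(1+\alpha)^2H+\beta_t\le3H+\beta_t\le23H^2.
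\end{equation}
Since $\eta\le1/(3000H^3)$, we get $\eta s_t\le1/100$ and $\eta\|\Qht_t-B_t\|_\infty\le\eta\max\{HT,20H^2\}\le T$. This completes the induction.

Part (i) now gives the first displayed claim. The second follows because the probabilities of any trajectory under $\pi_t$ and $\pibar_t$ differ by a factor at most $(1+\alpha)^H<2$. By part (ii), each state resets at most $400H^2|A|\iota$ times. Each count reaches a power of two at most $1+\log_2T\le\iota$ times. The number of epochs is thus at most $1+400H^2|X||A|\iota+|X||A|\iota\le K$.
\end{proof}

\subsection{The Regret at One State}

Throughout this subsection, $x\in X_h$ is fixed and the bonus rule is arbitrary.

\begin{lemma}[\biasone]\label{lem:bias1}
$\E[\biasone]\le H|A|+H\,\E\sum_t\ind\{d_t=\infty\}$.
\end{lemma}

\begin{proof}
Write $f_t=\inn{\pi_t-\pistar,Q_t^{\pi_t}}$. Consider any path from $x_0$ to $x$. By Eq.~\eqref{eq:accept}, the conditional probability that episode $t$ follows this path and that step $h$ is accepted is half the probability of the path under $\pibar_t$. Hence $\E_t[I_t]=\rho_t$.

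If $\rho_t=0$, the epoch has no accepted visit, so $Y_t=0$ and $d_t=\infty$. Then $f_t-Y_t\le H\ind\{d_t=\infty\}$.

Now let $\rho_t>0$. Given the path to $x$, acceptance of step $h$ is independent of the rest of the trajectory. Therefore
\[
\E_t[\Qht_t(a)\mid I_t=1]=\frac{\pi_t(a)}{\pi_t(a)+1/T}\big(J_t+Q_t^{\pi_t}(a)\big),
\]
where $J_t$ is the expected loss of $\pibar_t$ under $\ell_t$ before layer $h$, conditioned on reaching $x$. The number $J_t$ does not depend on $a$, and $J_t+Q_t^{\pi_t}(a)\in[0,H]$. The fraction in front can only lower the comparator's term, and it lowers the learner's term by at most $H/T$ per action. So $\tilde f_t=\E_t[Y_t\mid I_t=1]$ satisfies $\tilde f_t\ge f_t-H|A|/T$.

Let $Y_t^-=0$ if $t$ opens an epoch, and $Y_t^-=Y_{t-1}$ otherwise. When $I_t=0$ we have $Y_t=Y_t^-$. Thus $\E_t[Y_t]=\rho_t\tilde f_t+(1-\rho_t)Y_t^-$, which rearranges to
\[
\tilde f_t-\E_t[Y_t]=\frac{1-\rho_t}{\rho_t}\,\E_t[Y_t-Y_t^-].
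\]
Within an epoch $\rho_t$ is a constant $\rho$, so the terms $\frac{1-\rho}{\rho}(Y_t-Y_t^-)$ sum to $\frac{1-\rho}\rho$ times the last value of $Y_t$. That value is zero if the epoch has no accepted visit. Otherwise it is at most $\inn{\pi_{\tau(t)},\Qht_t}\le H$, because $\Qht_t\ge0$. The first accepted visit of an epoch is its only episode with $I_t=1$ and $d_t=\infty$. Summing over epochs and taking expectations,
\[
\E\sum_{t:\rho_t>0}(\tilde f_t-Y_t)\le\E\sum_{t:\rho_t>0}\frac{H}{\rho_t}I_t\ind\{d_t=\infty\}=H\,\E\sum_{t:\rho_t>0}\ind\{d_t=\infty\}.
\]
Adding the episodes with $\rho_t=0$ and the errors $H|A|/T$ proves the lemma.
\end{proof}

\begin{lemma}[\biastwo]\label{lem:bias2}
$\biastwo\le3\sum_{t:d_t<\infty}\min\{1,\gamma d_t\}+\frac1H\sum_t\beta_t$.
\end{lemma}

\begin{proof}
The $t$-th term vanishes unless $I_t=0$ and $d_t<\infty$, in which case $\tau(t)=t-d_t$. The only nonzero entry of $\Qht_t$ is at most $H/\pi_{\tau(t)}(a)$, where $a$ is the action observed. By Lemma~\ref{lem:local}(iv) and Eq.~\eqref{eq:s},
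\[
\inn{\pi_{\tau(t)}-\pi_t,\Qht_t}\le\min\Big\{2\alpha H,\ 40\eta H\sum_{i=t-d_t}^{t-1}(3H+\beta_i)\Big\}
=\min\Big\{1,\ 3\gamma d_t+\frac\gamma H\sum_{i=t-d_t}^{t-1}\beta_i\Big\}.
\]
Use the first bound when $\gamma d_t\ge1$ and the second otherwise. A given $\beta_i$ then appears only for those $t$ with $1\le t-i<1/\gamma$, so its total coefficient is at most $1/H$.
\end{proof}

\begin{lemma}[\regterm]\label{lem:reg}
$\regterm\le|A|\iota/\eta+396\eta H^2T+\frac1H\sum_t\beta_t$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local}(iii). By Eq.~\eqref{eq:s}, $22\eta s_t^2\le396\eta H^2+44\eta\beta_t^2$, and $44\eta\beta_t\le880\eta H^2\le1/H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $R_0=|A|\iota/\eta+396\eta H^2T+H|A|$, and let $a^\star$ be the action of $\pistar$ at $x$. The three lemmas and Eq.~\eqref{eq:charge} give
\[
\E\sum_t\inn{\pi_t-\pistar,Q_t^{\pi_t}-B_t}\le R_0+\E\sum_t\Big(c_t(x)+\frac2H\beta_t(x)\Big).
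\]
Add $\E\sum_t(\beta_t(x)-B_t(x,a^\star))$ to both sides and use the assumption on $r_t(x,a^\star)$:
\[
\E\sum_t\inn{\pi_t-\pistar,Q_t^{\pi_t}}\le R_0+C_0+\Big(1+\frac2H\Big)\E\sum_t\Big(\beta_t(x)-\sum_{x'}P(x'|x,a^\star)\beta_t(x')\Big).
\]
Multiply by $\qstar(x)$ and sum over $x$. The left side becomes $\E[\Reg]$ by Lemma~\ref{lem:pdl}. On the right, the differences telescope over the layers to $\beta_t(x_0)$. Finally, $\sum_x\qstar(x)=H$ and $1+2/H\le3$.
\end{proof}

We also need two bounds on the charges.

\begin{lemma}\label{lem:charge}
Let $\tilde b_t=3\min\{1,\gamma/\rho_t\}+3H\ind\{j_t\rho_t\le1\}$. Then
\[
\text{(a)}\ \ \E\sum_tc_t\le\E\sum_t\tilde b_t,\qquad\qquad\text{(b)}\ \ \E\sum_t\rho_tc_t\le3\gamma T+HK.
\]
\end{lemma}

\begin{proof}
Let $G_i$ be the number of episodes $t>i$ in the epoch of $i$ such that no accepted visit occurs strictly between $i$ and $t$. Given the history up to and including episode $i$, the event $G_i\ge k$ has probability at most $(1-\rho_i)^{k-1}$. So $\E_{i+1}[G_i]\le1/\rho_i$ whenever $\rho_i>0$. Counting pairs $(i,t)$ shows that, within each epoch,
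\begin{equation}\label{eq:pairs}
\sum_{t:d_t<\infty}d_t\le\sum_iG_i.
\end{equation}

\emph{(a)} Use Eq.~\eqref{eq:pairs} in epochs with $\rho>\gamma$, and the bound $\min\{1,\gamma d_t\}\le1$ in the others. This gives
\[
\E\sum_{t:d_t<\infty}\min\{1,\gamma d_t\}\le\E\sum_t\min\{1,\gamma/\rho_t\}.
\]
It remains to show that $\E\sum_t\ind\{d_t=\infty,\ j_t\rho_t>1\}\le2\,\E\sum_t\ind\{j_t\rho_t\le1\}$. An epoch contributes to the left side only if $\rho>0$ and it contains an episode $i$ with $j_i=\lfloor1/\rho\rfloor$. Its contribution is then at most $G_i$, and $\E_{i+1}[G_i]\le1/\rho\le2\lfloor1/\rho\rfloor$. Such an epoch has exactly $\lfloor1/\rho\rfloor$ episodes with $j_t\rho\le1$, which proves the claim.

\emph{(b)} Eq.~\eqref{eq:pairs} gives $\E\sum_{t:d_t<\infty}\rho_td_t\le\E\sum_i\rho_iG_i\le T$. Moreover, $\E\sum_t\rho_t\ind\{d_t=\infty\}=\E\sum_tI_t\ind\{d_t=\infty\}\le K$, because each epoch has at most one first accepted visit.
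\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The number of bonus computations is bounded in Lemma~\ref{lem:epochs}. We write $\kappa_t,\Plow_t,\qlow_t$ for the quantities of the epoch containing $t$.

\paragraph{The good event.}
The successive next states observed at a pair $(x,a)$ can be taken from an i.i.d.\ sequence drawn in advance. Apply Lemma~\ref{lem:bernstein} to every $(x,a,x')\in X\times A\times X$ and every sample size $n\le T$, and use $\sqrt{2p\iota/n}\le\frac p{4H}+\frac{2H\iota}n$. By a union bound, there is an event $\mathcal G$ of probability at least $1-1/T$ on which $|\widehat P-P|\le\frac P{4H}+\kappa$ entrywise in every epoch. (The inequality is trivial for unvisited pairs.) Rearranging, on $\mathcal G$ we have
\begin{equation}\label{eq:sandwich}
\Plow_t\le P\le\frac{(1+\frac1{4H})\Plow_t+2\kappa_t}{1-\frac1{4H}}\le\Big(1+\frac1H\Big)\Plow_t+3\kappa_t.
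\end{equation}
In particular $\qlow_t(x)\le q^{\pibar_t}(x)=2\rho_t(x)$. Since $n_t\le j_t$, it follows that $\tilde b_t(x)\le b_t(x)$ on $\mathcal G$.

\paragraph{The frozen bonuses remain valid.}
For $x\in X_h$, let
\[
Z_t(x,a)=\tilde b_t(x)+\Big(1+\frac2H\Big)\sum_{x'}P(x'|x,a)\beta_t(x').
\]
We always have $\tilde b_t\le6H$ and $\beta_t(x')\le m_{h+1}$, so $Z_t(x,a)\le m_h$. On $\mathcal G$, use Eq.~\eqref{eq:sandwich}, the bound $\pi_t\le(1+\frac1{2H})\pibar_t$, and $(1+\frac2H)(1+\frac1H)(1+\frac1{2H})\le e^{4/H}$ to get
\[
Z_t(x,a)\le b_t(x)+3|X|\kappa_t(x,a)m_h+e^{4/H}\sum_{x',a'}\Plow_t(x'|x,a)\pibar_t(a'|x')B_t(x',a').
\]
So $Z_t$ is at most both arguments of the minimum in Eq.~\eqref{eq:frozen}, and $Z_t\le B_t$ on $\mathcal G$. By Lemma~\ref{lem:charge}(a),
\[
\E\sum_tr_t(x,a)\le\E\sum_t\big(Z_t(x,a)-B_t(x,a)\big)\le20H^2T\Pr[\mathcal G^c]\le20H^2.
\]
Thus Lemma~\ref{lem:key} applies with $C_0=20H^2$.

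\paragraph{The total bonus.}
Drop the caps in Eq.~\eqref{eq:frozen} and unroll the recursion:
\[
\beta_t(x_0)\le(1+\alpha)e^4\Big(\sum_x\qlow_t(x)b_t(x)+60H^2|X|\sum_{x,a}\qlow_t(x)\pibar_t(a|x)\kappa_t(x,a)\Big).
\]
Since $n_t>j_t/2$, a state with $\qlow(x)>0$ satisfies $n_t\qlow(x)\le2$ in at most $4/\qlow(x)$ episodes of an epoch. Therefore
\[
\sum_t\sum_x\qlow_t(x)b_t(x)\le6\gamma|X|T+12H|X|K.
\]
On $\mathcal G$, Lemma~\ref{lem:epochs} gives $\qlow_t(x)\pibar_t(a|x)\le2q^{\pi_t}(x,a)$. By Step~4, the $i$-th visit to $(x,a)$ occurs in an epoch with $\max\{1,N(x,a)\}\ge i/2$. Hence
\[
\E\sum_t\sum_{x,a}q^{\pi_t}(x,a)\kappa_t(x,a)=\E\sum_{t,h}\kappa_t(x_{t,h},a_{t,h})\le|X||A|\sum_{i=1}^T\frac{6H\iota}i\le6H|X||A|\iota^2.
\]
The complement of $\mathcal G$ contributes at most $20H^2$ to $\E\sum_t\beta_t(x_0)$. With $\gamma=40\eta H^2$ and $K=402H^2|X||A|\iota$, we obtain
\[
\E\sum_t\beta_t(x_0)=\order\big(\eta H^2|X|T+H^3|X|^2|A|\iota^2\big).
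\]

\paragraph{Combining the bounds.}
Since $H\le|X|$, Lemma~\ref{lem:key} yields
\[
\E[\Reg]=\order\Big(\frac{H|A|\iota}\eta+\eta H^2|X|T+H^3|X|^2|A|\iota^2\Big).
\]
By the choice of $\eta$,
\begin{equation}\label{eq:tune}
\frac{H|A|\iota}\eta+\eta H^2|X|T\le2\sqrt{H^3|X||A|T\iota}+3000H^4|A|\iota.
\end{equation}
The last term is $\order(H^3|X|^2|A|\iota^2)$, which proves the theorem. \qed

\section{Details Omitted in Section~\ref{sec:free}}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
The algorithm stores $w,z,\Qht,B$, the ages $d_t$ and the visit counts, which is $\order(|X||A|)$ numbers. Since $c_t\le3H$, induction on $t$ shows that $0\le B_t(x,a)\le m_h$ for $x\in X_h$. So the rule is admissible in Algorithm~\ref{alg:main}.

Fix $(x,a)\in X_h\times A$ and let $\sigma_t=\frac12q^{\pibar_t}(x,a)$. Let $B_t^+$ be the table after the updates of Eq.~\eqref{eq:sampled} in episode $t$, before any new epoch opens. Acceptance of step $h+1$ depends only on $\xi_t$ and on the trajectory up to $a_{t,h}$. Hence the entry at $(x,a)$ is overwritten with conditional probability $\sigma_t$, and given this, the next state has law $P(\cdot|x,a)$. This means that
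\begin{equation}\label{eq:hold}
\E_t\big[B_t^+(x,a)-B_t(x,a)\big]=\sigma_t\,r_t(x,a).
\end{equation}
Within an epoch, $\sigma_t$ is constant. The entry starts at $m_h$, so the increments $B_t^+(x,a)-B_t(x,a)$ sum over the epoch to a number in $[-m_h,0]$.

We use this twice. In epochs with $\sigma_t=0$, the entry stays at $m_h$, so $r_t(x,a)\le0$. In the other epochs, divide Eq.~\eqref{eq:hold} by $\sigma_t$ and sum. Together these give $\E\sum_tr_t(x,a)\le0$, so Lemma~\ref{lem:key} applies with $C_0=0$. Summing Eq.~\eqref{eq:hold} without dividing gives
\begin{equation}\label{eq:slack}
-\E\sum_tq^{\pibar_t}(x,a)r_t(x,a)\le2m_hK\le40H^2K.
\end{equation}

Let $S_h=\E\sum_t\sum_{x\in X_h}q^{\pibar_t}(x)\beta_t(x)$ and $S_H=0$. Bound $\beta_t(x)$ by $(1+\alpha)\inn{\pibar_t(\cdot|x),B_t(x,\cdot)}$, and express $B_t$ through the definition of $r_t$. Lemma~\ref{lem:charge}(b) and Eq.~\eqref{eq:slack} then give
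\[
S_h\le(1+\alpha)\Big[|X_h|\big(6\gamma T+2HK+40H^2|A|K\big)+\Big(1+\frac2H\Big)S_{h+1}\Big].
\]
Since $(1+\alpha)^H(1+2/H)^H\le e^3$, unrolling yields
\[
\E\sum_t\beta_t(x_0)=S_0=\order\big(\eta H^2|X|T+H^4|X|^2|A|^2\iota\big).
\]
Lemma~\ref{lem:key} and Eq.~\eqref{eq:tune} complete the proof.
\end{proof}

\section{Details Omitted in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $D=\lceil8C\rceil+1$ and $k=\lfloor\log_D(T/(2R))\rfloor$. We may assume $k\ge1$. Form consecutive blocks of lengths $RD,RD^2,\dots,RD^k$, whose total length is at most $T$. In each block, one action is \emph{bad} and has loss $1$, and the other has loss $0$. The bad action alternates from block to block. All later losses are zero.

Fix $j\le k$ and consider the modified sequence whose losses are zero after block $j$. Up to the end of that block, the learner's play has the same distribution on both sequences. On the modified sequence, the best action has loss at most $\sum_{i=1}^{j-1}RD^i$. The regret guarantee therefore bounds the learner's expected loss in block $j$ by
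\[
R+\sum_{i=1}^{j-1}RD^i\le\frac{RD^j}{D-1}\le\frac{RD^j}{8C}.
\]
So block $j$ contains an episode $t_j$ in which the bad action has expected probability at most $1/(8C)$. Let $\mathcal E_j$ be the event that $\pi_{t_j}$ gives the bad action probability less than $1/(2C)$. By Markov's inequality, $\Pr[\mathcal E_j]\ge3/4$.

Any anchor gives some action probability at least $1/2$. Throughout a $C$-anchored interval, that action is played with probability at least $1/(2C)$. Blocks $j$ and $j+1$ have different bad actions, so on $\mathcal E_j\cap\mathcal E_{j+1}$ no such interval contains both $t_j$ and $t_{j+1}$. This event has probability at least $1/2$. Summing over $j<k$ gives $\E[K_C]\ge1+(k-1)/2\ge k/2$.
\end{proof}

\end{document}
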